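\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\FDP}{\textup{FDP}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\amin}{\alpha_{\min}}
\renewcommand{\P}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The exact frontier of the closed eBH procedure\\ in near-linear time for slightly random data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The frontier of the closed eBH procedure lists, for each $r$,
  the smallest false discovery rate level at which the procedure can reject $r$ of $K$ hypotheses.
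  The fastest published exact algorithm for it takes quadratic time.
  This note gives a deterministic algorithm that, on every input,
  finds exactly all levels above a chosen floor $\amin$.
  If the data contain a little randomness,
  its running time is $K(\log K)^{O(1)}\log(K/\amin)$ with high probability.
  Each of the following is sufficient:
  the e-values are the first half of an exchangeable sequence (e.g., IID with any distribution);
  they come from an arbitrary list whose entries go missing independently with a small fixed probability;
  they are a common increasing function of arbitrarily dependent statistics of polylogarithmic range
  observed with independent standard Gaussian noise.
  We also give evidence that some assumption is needed:
  an exact algorithm that is near-linear on all inputs
  would compute the min-plus convolution of two sequences in $\{0,\dots,n\}^n$ in time $n^{3/2+o(1)}$.
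\end{abstract}

\section{Introduction}

The eBH procedure \cite{WR} costs no more than sorting its $K$ input e-values.
The closed eBH procedure \cite{Xu} improves on it,
and is in a suitable sense admissible \cite{SW},
but it has been much more expensive.
The algorithm of \cite[Sect.~10]{Xu} has worst-case time $O(K^2\log K)$ for one level $\alpha$.
Vovk \cite{V1}, adapting \cite[Algorithm~4]{VW},
computes in time $O(K^2)$ the whole frontier of sizes and levels of rejection sets,
from which the researcher may choose post hoc.
A later version \cite{V2} of that note reaches time $O(K\log K)$ by inflating the levels by a fixed factor $1+\epsilon$;
its exact algorithm remains quadratic.
Quadratic terms also appear in recent algorithms for other closed procedures \cite{Goeman,Ramdas}.

Does exact closure have to cost much more than sorting?
We show that in a wide range of statistical models it does not, up to logarithmic factors.
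The models allow the e-values to have ties, heavy tails, and strong dependence.
For example, an adversary may choose all the e-values,
provided each of them is then lost independently with probability $1\%$.
We also show that the same conclusion for all inputs
would have an unexpected consequence for min-plus convolution.

Section~\ref{sec:frontier} recalls the frontier, and Sect.~\ref{sec:results} states the results.
The algorithm is given in Sect.~\ref{sec:algorithm}.
It walks along the frontier and keeps, for each dyadic $D$,
a list of the indices that might become least favourable during the next $D$ steps.
In Sect.~\ref{sec:time} we prove that randomness leaves only about $D^2$ such indices,
and that they fit into about $D$ intervals of length $D$.
A list of this size that is renewed every $D$ steps costs almost nothing per step.
The reduction from min-plus convolution is in Appendix~\ref{app:hard}.

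Several general ideas are borrowed.
Our main theorem is a smoothed analysis in the sense of Spielman and Teng \cite{ST},
with an adaptive adversary as in \cite{HRS}.
Discarding indices by monotone comparisons is familiar from searching Monge matrices \cite{SMAWK},
and rebuilding on a dyadic schedule from dynamic data structures \cite{BS}.
The counting argument in Sect.~\ref{sec:time} is related to isolation lemmas \cite{MVV,BV}
and to the reconstruction arguments used for counting Pareto optima \cite{MO}.

We write $[K]:=\{1,\dots,K\}$ and $x^+:=\max(x,0)$.
``Increasing'' permits ties unless we add ``strictly''.
As in \cite{V1}, an arithmetic operation or a comparison takes unit time.

\section{The closed eBH procedure and its frontier}
\label{sec:frontier}

Let $0\le e_1\le\dots\le e_K<\infty$ be the observed e-values,
$s_k:=e_1+\dots+e_k$ their partial sums (with $s_0:=0$),
and $e_I$ the arithmetic mean of $e_k$ over $k\in I$ (with $e_\emptyset:=1$).
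Set $\FDP_I(R):=|R\cap I|/\max(|R|,1)$.
The \emph{level} $\alpha_R$ of a rejection set $R\subseteq[K]$
is the least $\alpha\in[0,1]$ such that
\[
  \alpha e_I\ge\FDP_I(R)\quad\text{for all }I\subseteq[K],
\]
or $\infty$ if there is no such $\alpha$.
The closed eBH procedure at level $\alpha$ rejects a largest $R$ with $\alpha_R\le\alpha$.
However $R$ is chosen from the data,
the ratio of its false discovery proportion to $\alpha_R$ has expectation at most~$1$ \cite{Xu,V1}.

The \emph{frontier} consists of the numbers $\alpha^*_r:=\min_{|R|=r}\alpha_R$.
Given the frontier, one pass over $r$ runs the closed eBH procedure at any level
or maximizes any utility $F(|R|,\alpha_R)$ that decreases in its second argument.

For integers $0\le t<u\le K$, set
\begin{equation}\label{eq:rho}
  \rho_{t,u}:=\min_{0\le i\le t}\frac{s_i+s_u-s_t}{(u-t)(u-t+i)},
  \qquad
  \rho_t:=\min_{t<u\le K}\rho_{t,u}.
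\end{equation}
We use three facts from \cite[Sect.~4]{V1}.
First, $\alpha^*_r$ is the level of $R_r:=\{K-r+1,\dots,K\}$, and
\begin{equation}\label{eq:level}
  \alpha^*_r=
  \begin{cases}
    1/(r\rho_{K-r})&\text{if }r\rho_{K-r}\ge1\\
    \infty&\text{otherwise}.
  \end{cases}
\end{equation}
Second, $1/\rho_t=\max_I|I\cap R_{K-t}|/e_I$ (with $0/0:=0$), and so $\rho_t$ is increasing in $t$.
Third, as $i$ grows, the fraction in \eqref{eq:rho} strictly decreases up to some point and increases from there on.
Therefore, bisection finds $\rho_{t,u}$ in time $O(\log K)$.
The difficulty lies in the minimum over $u$, for which there is no such unimodality.

\section{Main results}
\label{sec:results}

The following protocol describes the randomness that we need.
Its parameters are integers $N\ge2$ and $g\ge1$ and a number $\delta\in(0,1/2]$.

\medskip\noindent
\textbf{Thinning protocol.}
A list, initially empty, is built in $g$ rounds.
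In each round an adversary, who knows the past and may randomize,
announces an increasing sequence of nonnegative numbers,
none of them smaller than a number already in the list.
The lengths of the list and of the announcement must add up to at most $N$.
Each announced number is then discarded with probability $\delta$, independently,
and the others are appended to the list.
The final list is $e_1,\dots,e_K$.

\begin{theorem}\label{thm:main}
  There is a deterministic algorithm that, given any $e_1\le\dots\le e_K$ and $\amin\in(0,1]$,
  computes $\max(\alpha^*_r,\amin)$ exactly for all $r\in[K]$, in time $O(K^2)$ and memory $O(K)$.
  Let $c>0$.
  If the e-values are generated by the thinning protocol,
  then with probability at least $1-N^{-c}$ its running time is, for all $\amin$,
  \begin{equation}\label{eq:time}
    O\left(\frac g\delta\,K\log^5N\,\log\frac{2K}{\amin}\right).
  \end{equation}
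  The implicit constant depends only on $c$.
\end{theorem}

The algorithm is not told $N$, $g$, or $\delta$.
The protocol affects only its speed,
so the reported levels remain valid under arbitrary dependence.
Since $\alpha^*_r\ge1/e_K$ for $r\in[K]$,
the choice $\amin:=1/\max(1,e_K)$ gives the whole frontier.
The choice $\amin:=\alpha$ suffices for running the closed eBH procedure at all levels from $\alpha$ up.

In parts (b) and (c) of the next corollary no e-values are discarded;
the protocol is only a way of describing their distribution.

\begin{corollary}\label{cor:models}
  Let $c>0$ and $T:=K\log(2K/\amin)$.
  \begin{enumerate}
  \item[(a)]
    Let $N\ge2$ e-values have any joint distribution,
    and let each of them be missing with probability $\delta\in(0,1/2]$, independently of everything else.
    On the $K$ remaining e-values the running time is $O(\delta^{-1}T\log^5N)$
    with probability at least $1-N^{-c}$.
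  \item[(b)]
    Let the $K\ge2$ e-values, before sorting, be the first $K$ terms of an exchangeable sequence of length $2K$.
    The running time is $O(T\log^5K)$ with probability at least $1-K^{-c}$.
  \item[(c)]
    Let the $K\ge2$ e-values, before sorting, be $f(Y_k+\xi_k)$,
    where $f$ is increasing, $Y$ is any random vector,
    and $\xi_1,\dots,\xi_K$ are standard Gaussian, independent of each other and of $Y$.
    Set $\Lambda:=1+\max_kY_k-\min_kY_k$.
    The running time is $O(\Lambda T\log^6K)$ with probability at least $1-K^{-c}$.
  \end{enumerate}
\end{corollary}

Part (b) covers IID and conditionally IID e-values,
and also hypotheses sampled at random from any collection at least twice as large.
Part (c) covers a common increasing function of jointly Gaussian statistics $Z_k$ with arbitrary means:
if the eigenvalues of their covariance matrix are at least $\sigma^2>0$,
then $Z/\sigma$ is distributed as $Y+\xi$ for some $Y$.

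\begin{proof}
  Part (a) is the case $g=1$.

  For (b), condition on the multiset of all $2K$ terms.
  The input is a uniformly random half of it.
  This is the distribution given by the protocol with $N=2K$, $g=1$, and $\delta=1/2$
  conditionally on exactly $K$ numbers being kept.
  That event has probability at least $1/(2K+1)$,
  so it suffices to apply the theorem with $c+2$ in place of $c$.

  For (c), condition on $Y$, and set $Z_k:=Y_k+\xi_k$ and $B:=\sqrt{2(c+2)\ln K}$.
  The rounds correspond to the interval $(-\infty,\min_kY_k)$
  followed by consecutive intervals of length $1/(2B+4)$ reaching beyond $\max_kY_k+B$.
  There are $g=O(\Lambda\log K)$ of them.
  Consider an interval whose left end is at most $Y_k+B$,
  and let $\pi$ be the probability that it contains $Z_k$ given that no earlier interval does.
  Then $\pi\le1/2$.
  This is clear for the first interval,
  and for the others it holds because the standard Gaussian hazard rate is at most $B+2$ on $(-\infty,B+1]$.

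  If $k$ has not yet been placed in the list,
  the adversary, with probability $2\pi$, draws $z$ from the distribution of $Z_k$ conditioned on this interval
  and includes $f(z)$ in the announcement; he does so independently for different $k$.
  With $\delta=1/2$ and $N=K$, this generates each $Z_k$ with its correct hazards.
  We can therefore couple the final list with the sorted e-values so that they coincide unless some $\xi_k$ exceeds $B$,
  which has probability at most $K^{-c-1}$.
  Now apply the theorem with $c+1$ in place of $c$.
\end{proof}

Our second result concerns inputs with no randomness.
The \emph{min-plus convolution} of sequences $a$ and $b$ is the sequence $k\mapsto\min_{i+j=k}(a_i+b_j)$.

\begin{theorem}\label{thm:hard}
  Given $a,b\in\{0,\dots,n\}^n$, one can construct in time $O(n^{3/2})$
  an increasing sequence of $K=O(n^{3/2})$ rational e-values, of $O(\log n)$ bits each,
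  whose exact frontier yields the min-plus convolution of $a$ and $b$ in further time $O(n^{3/2})$.
  Thus, an exact algorithm for the frontier with worst-case time $O(K^\tau)$, $\tau\ge1$,
  would compute such convolutions in time $O(n^{3\tau/2})$.
\end{theorem}

This convolution problem was until recently conjectured to need time $n^{2-o(1)}$
(see \cite{CMWW} and \cite[Hypothesis~1.5]{FJX}).
The conjecture was refuted in \cite{AV}, but all exponents known to us still exceed $1.9$,
whereas a near-linear algorithm for the frontier would give $1.5$.
Theorem~\ref{thm:hard} is thus a barrier, not an unconditional lower bound.

\section{Computing the frontier}
\label{sec:algorithm}

No probability is used in this section.
A \emph{state} is a pair $p=(t,\lambda)$ with $t\in\{0,\dots,K-1\}$ and $\lambda>0$;
we think of $\lambda$ as a guess at $\rho_t$.
For real $y\ge t$ and integer $k>t$, set
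\[
  H_p(y):=\lambda(y-t)^2+\sum_{j=1}^t\bigl(\lambda(y-t)-e_j\bigr)^+,
  \qquad
  h_p(k):=H_p(k)-H_p(k-1).
\]
The function $h_p$ is strictly increasing and depends on the e-values only through $e_1,\dots,e_t$.
Bisection evaluates $H_p$ in time $O(\log K)$.
Since
\[
  H_p(u)=\max_{0\le i\le t}\bigl(\lambda(u-t)(u-t+i)-s_i\bigr),
\]
the number $s_u-H_p(u)-s_t$ has the same sign as $\rho_{t,u}-\lambda$ for $u>t$, and it vanishes for $u=t$.
Hence, for $p=(t,\rho_t)$, every $u$ attaining $\rho_t$ in \eqref{eq:rho}
minimizes $s_u-H_p(u)$ over $\{t,\dots,K\}$.

We need a relaxed form of this minimality.
For an integer $d\ge0$, the set of \emph{candidates} $C(p,d)$ consists of those $u\in\{t,\dots,K\}$
for which either $u<t+d$ or both of the following conditions hold:
\begin{align}
  \sum_{k=v+1}^u\bigl(e_k-h_p(k+d)\bigr)&\le0&&\text{for all }v\in\{t+d,\dots,u\},\label{eq:L}\\
  \sum_{k=u+1}^v\bigl(e_k-h_p(k-d)\bigr)&\ge0&&\text{for all }v\in\{u,\dots,K\}.\label{eq:R}
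\end{align}
The set $C(p,d)$ grows with $d$, and we have just seen that
\begin{equation}\label{eq:opt}
  \rho_{t,u}=\rho_t>0\quad\Longrightarrow\quad u\in C\bigl((t,\rho_t),0\bigr).
\end{equation}

Set $q:=1+1/(4K)$.
Our first lemma says that a change in either coordinate of the state
can be absorbed in the shift $d$, whatever the magnitudes of the e-values.

\begin{lemma}\label{lem:nest}
  Let $p=(t,\lambda)$ and $p'=(t',\lambda')$ be states
  with $t\le t'\le t+D$ and $\lambda\le\lambda'\le q^D\lambda$, where $D\in[K]$.
  Then $C(p',d)\subseteq C(p,d+3D)$ for all $d\in\{0,\dots,K\}$.
\end{lemma}

\begin{proof}
  Let $n_t(x)$ be the number of $j\le t$ with $e_j<x$.
  Then $h_p(k)$ is the integral over $[k-1,k]$ of the increasing function
  \[
    \psi_p(y):=\lambda\bigl(2(y-t)+n_t(\lambda(y-t))\bigr).
  \]
  Set $\theta:=\lambda'/\lambda$, so that $1\le\theta\le1+D/(2K)$.
  For $y\in[t+3D,2K]$, set $y':=t+\theta(y-t')$.
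  Then $|y'-y|\le2D$ and
  \[
    \psi_{p'}(y)=\lambda\bigl(2(y'-t)+\theta n_{t'}(\lambda(y'-t))\bigr).
  \]
  Since $0\le\theta n_{t'}-n_t\le2D$,
  \begin{equation}\label{eq:sandwich}
    \psi_p(y')\le\psi_{p'}(y)\le\psi_p(y')+2\lambda D\le\psi_p(y'+D),
  \end{equation}
  and so $\psi_p(y-3D)\le\psi_{p'}(y)\le\psi_p(y+3D)$.
  Integration gives, for $t+d+3D<k\le K$,
  \[
    h_{p'}(k+d)\le h_p(k+d+3D),
    \qquad
    h_{p'}(k-d)\ge h_p(k-d-3D).
  \]
  Now let $u\in C(p',d)$.
  If $u<t+d+3D$, there is nothing to prove.
  Otherwise $u\ge t'+d$, so $u$ satisfies \eqref{eq:L} and \eqref{eq:R} for $(p',d)$.
  By the last display it satisfies them for $(p,d+3D)$.
\end{proof}

We will not store candidates one by one.
A \emph{$D$-cell} is a nonempty set of the form $\{jD,\dots,(j+1)D-1\}\cap\{0,\dots,K\}$ with integer $j$.
We denote it by $[a,b]$, where $a$ and $b$ are its least and greatest elements.

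The operation $\textsc{Refine}(\LLL,p,D)$ takes an ordered list $\LLL$ of $2D$-cells and splits them into $D$-cells.
Let $V$ be the set of those ends of the new cells that are at least $t+7D$, and set
\[
  G^+(v):=s_v-H_p(v+6D),\qquad G^-(v):=s_v-H_p(v-6D),\qquad v\in V.
\]
The operation deletes the cells $[a,b]$ with $b<t$.
It also deletes each cell $[a,b]$ with $a\ge t+7D$ that satisfies at least one of the following conditions:
\begin{itemize}
\item[(i)] $G^+(v)<G^+(a)$ for some $v\in V$ with $v<a$;
\item[(ii)] $G^-(v)<G^-(b)$ for some $v\in V$ with $v>b$.
\end{itemize}
The remaining cells are returned.
Using running minima from the left and from the right, this takes time $O(|\LLL|\log K)$.

The next lemma shows that looking only at the ends of the listed cells is enough:
no candidate for the shift $5D$ is lost, and every surviving cell is close to a candidate for the shift $7D$.

\begin{lemma}\label{lem:refine}
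  Suppose $\LLL$ covers $C(p,7D)$.
  Then $\textsc{Refine}(\LLL,p,D)$ covers $C(p,5D)$,
  and each of its cells is equal or adjacent to a $D$-cell that meets $C(p,7D)$.
\end{lemma}

\begin{proof}
  Write $h:=h_p$.
  Let $[a,b]$ be deleted because of (i), and let $u=a+j\in[a,b]$.
  As $0\le j<D$ and both $e_k$ and $h(k)$ are increasing in $k$,
  \[
    \sum_{k=v+j+1}^u\bigl(e_k-h(k+5D)\bigr)
    \ge\sum_{k=v+1}^a\bigl(e_k-h(k+6D)\bigr)
    =G^+(a)-G^+(v)>0.
  \]
  If $[a,b]$ is deleted because of (ii) and $u=b-j\in[a,b]$, then
  \[
    \sum_{k=u+1}^{v-j}\bigl(e_k-h(k-5D)\bigr)
    \le\sum_{k=b+1}^v\bigl(e_k-h(k-6D)\bigr)
    =G^-(v)-G^-(b)<0.
  \]
  In both cases $u\notin C(p,5D)$.
  Cells with $b<t$ contain no candidates, and so the first statement holds.

  Now let $[a,b]$ survive.
  If $a<t+7D$, it contains the point $\max(a,t)\in C(p,7D)$.
  Suppose $a\ge t+7D$, and define $\Gamma$ on $\{t+7D,\dots,K\}$, up to an additive constant, by
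  \[
    \Gamma(k)-\Gamma(k-1):=
    \begin{cases}
      e_k-h(k+7D)&\text{if }k\le a\\
      e_k-h(k-7D)&\text{if }k>a.
    \end{cases}
  \]
  Let $z$ minimize $\Gamma$.
  Each increment of $\Gamma$ lies between $e_k-h(k+7D)$ and $e_k-h(k-7D)$, and so $z\in C(p,7D)$.
  Therefore, the $D$-cell containing $z$ is among those obtained by splitting $\LLL$.
  It remains to show that $a-D<z<b+D$.

  Suppose $z\ge b+D$, and let $v$ be the left end of the cell of $z$.
  Then $b\le z-D<v\le z$ and $v\in V$.
  In the sum
  \[
    G^-(v)-G^-(b)=\sum_{k=b+1}^v\bigl(e_k-h(k-6D)\bigr),
  \]
  the terms with $k\le z-D$ add up to at most $\Gamma(z)-\Gamma(b+D)\le0$, because $e_k\le e_{k+D}$.
  There is at least one other term, and all other terms are negative:
  $\Gamma(z)\le\Gamma(z-1)$ gives $e_k\le e_z\le h(z-7D)<h(k-6D)$.
  Hence (ii) holds, a contradiction.

  Suppose $z\le a-D$, and let $v$ be the right end of the cell of $z$.
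  Then $z\le v<z+D\le a$ and $v\in V$.
  In the sum
  \[
    G^+(a)-G^+(v)=\sum_{k=v+1}^a\bigl(e_k-h(k+6D)\bigr),
  \]
  the terms with $k>z+D$ add up to at least $\Gamma(a-D)-\Gamma(z)\ge0$, because $e_k\ge e_{k-D}$.
  There is at least one other term, and all other terms are positive:
  $\Gamma(z+1)\ge\Gamma(z)$ gives $e_k\ge e_{z+1}\ge h(z+1+7D)>h(k+6D)$.
  Hence (i) holds, again a contradiction.
\end{proof}

In Algorithm~\ref{alg:main}, $L$ is the least nonnegative integer with $7\cdot2^L>K$.
An iteration of the \textbf{while} loop will be called a \emph{step}.

\begin{algorithm}[bt]
  \caption{Walking along the frontier}
  \label{alg:main}
  \begin{algorithmic}[1]
    \Require E-values $e_1\le\dots\le e_K$ and a floor $\amin\in(0,1]$.
    \Ensure $\max(\alpha^*_r,\amin)$ for all $r\in[K]$.
    \State compute $s_0,\dots,s_K$
    \State find by bisection the least $t$ with $\rho_t\ge1/K$ ($t:=K$ if there is none)\label{ln:init}
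    \State output $\infty$ for all $r>K-t$
    \State $\lambda:=1/K$; \ $n:=0$; \ $\LLL_L:={}$the list of all $2^L$-cells
    \While{$t<K$ and $\lambda<1/\amin$}
      \For{$\ell=L-1,\dots,0$}
        \If{$2^\ell$ divides $n$}
          \State $\LLL_\ell:=\textsc{Refine}(\LLL_{\ell+1},(t,\lambda),2^\ell)$
        \EndIf
      \EndFor
      \State $\rho:=\min\{\rho_{t,u}\mid\{u\}\in\LLL_0,\ u>t\}$\label{ln:rho} \Comment{$\min\emptyset:=\infty$}
      \If{$\rho<q\lambda$}
        \State output $\max(\alpha^*_{K-t},\amin)$, using \eqref{eq:level} with $\rho$ for $\rho_t$
        \State $t:=t+1$
      \Else
        \State $\lambda:=q\lambda$
      \EndIf
      \State $n:=n+1$
    \EndWhile
    \State output $\amin$ for all $r\in[K-t]$
  \end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:correct}
  Algorithm~\ref{alg:main} is correct on every input.
  It makes $O(K\log(2K/\amin))$ steps and uses memory $O(K)$.
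  Each of its calls to \textsc{Refine} satisfies the assumption of Lemma~\ref{lem:refine}.
\end{proposition}

\begin{proof}
  We prove the last statement by induction on the calls.
  Consider a call at state $p$ with $D=2^\ell$; notice that $7D\le K$.
  If $\ell=L-1$, the list $\LLL_{\ell+1}$ covers everything.
  Otherwise, it was built $0$ or $D$ steps earlier, at a state $p^\circ$,
  and it covers $C(p^\circ,10D)$ by the inductive assumption and Lemma~\ref{lem:refine}.
  This set contains $C(p,7D)$ by Lemma~\ref{lem:nest}.
  In particular, in line~\ref{ln:rho} the list $\LLL_0$ covers $C(p,5)$ for the current state $p$.

  Next we check that $\lambda\le\rho_t$ as long as $t<K$ and that the outputs inside the loop are correct.
  The inequality holds initially, and we always have $\rho\ge\rho_t$.
  If $\lambda\le\rho_t<q\lambda$, then \eqref{eq:opt} and Lemma~\ref{lem:nest} with $D=1$
  show that an optimal $u$ lies in $C(p,3)\subseteq C(p,5)$.
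  Hence $\rho=\rho_t$, the output is correct, and increasing $t$ preserves the inequality.
  If $\rho_t\ge q\lambda$, the algorithm replaces $\lambda$ by $q\lambda$, which also preserves it.

  The sizes $r$ handled before the loop have $r\rho_{K-r}<1$,
  and those handled after it have $\rho_{K-r}\ge1/\amin$.
  Their outputs are correct by \eqref{eq:level}.
  At most $K$ steps increase $t$, and at most $1+8K\ln(K/\amin)$ steps increase $\lambda$.
  Finally, $\LLL_\ell$ has $O(1+K/2^\ell)$ cells.
\end{proof}

\section{Counting the candidates}
\label{sec:time}

Discarding $2d$ further e-values between two candidates shifts the ranks by just enough
to turn \eqref{eq:L} for the left one and \eqref{eq:R} for the right one
into a statement that one function has its minimum between them.
The place where we interfered can then be recognized from the new data.
However, $2d$ extra losses among $d^2/\delta$ numbers are within the usual random fluctuations.
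These two facts are compatible only if there are few such places.
To get a high-probability bound, we interfere at logarithmically many places at once.

\begin{lemma}\label{lem:count}
  Let $c>0$ and $\delta\in(0,1/2]$, let $N\ge2$ and $d\ge1$ be integers,
  and let $h$ be a strictly increasing function on $\{1-d,2-d,\dots\}$.
  Each term of a fixed increasing sequence of length at most $N$ is discarded independently with probability $\delta$,
  leaving $y_1\le\dots\le y_m$.
  Call $u\in[m]$ \emph{stable} if
  \[
    \sum_{k=v+1}^u\bigl(y_k-h(k+d)\bigr)\le0\le\sum_{k=u+1}^{v'}\bigl(y_k-h(k-d)\bigr)
  \]
  whenever $0\le v\le u\le v'\le m$.
  With probability at least $1-N^{-c}$, the stable points can be covered by $O(\log^2N)$ intervals,
  each of length $O(\delta^{-1}d^2\log N)$.
  The implicit constants depend only on $c$.
\end{lemma}

\begin{proof}
  Set
  \begin{gather*}
    b:=2d+2,\qquad W:=\lceil3(c+2)\delta^{-1}b^2\ln N\rceil,\\
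    M:=3(\lfloor\log_2N\rfloor+1),\qquad\kappa:=\lceil(c+1)\log_2N\rceil,\qquad Q:=162M\kappa.
  \end{gather*}
  Notice that $b\ge4$ and $\delta W\ge b^2$.
  Divide the positions of the original sequence into consecutive blocks of length $W$,
  numbered $1,2,\dots$; the last block may be incomplete.
  We say that $u\in[m]$ lies in the block containing the $u$th kept position.

  Let $S$ be the set of kept positions.
  Call $S$ \emph{typical} if at most $(1+1/b)\delta W$ positions are discarded in each complete block.
  By Chernoff's bound, this fails with probability at most $N\exp(-\delta W/(3b^2))\le N^{-c-1}$.
  Call $S$ \emph{bad} if it is typical and more than $2Q$ blocks contain stable points.
  It suffices to prove $\P(\text{bad})\le2^{-\kappa}$, since $2^{-\kappa}\le N^{-c-1}$.

  \emph{Modifying a bad set.}
  For each bad $S$, fix stable points $u_0<\dots<u_Q$
  lying in blocks $\beta_0<\dots<\beta_Q$ with $\beta_j-\beta_{j-1}\ge2$.
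  For $j\in[Q]$, let $\gamma_j$ be the integer in the open interval $(\beta_{j-1},\beta_j)$
  that is divisible by the highest power of $2$.
  Block $\gamma_j$ is complete, and it has at least $3W/8\ge b$ kept positions.
  Given $J=\{j_1<\dots<j_\kappa\}\subseteq[Q]$,
  discard $b$ further positions, chosen uniformly at random among the kept ones,
  in each of the blocks $\gamma_{j_1},\dots,\gamma_{j_\kappa}$.
  Let $S'$ be the resulting set, $\pi_{S,J}$ its distribution,
  and $y'_1\le y'_2\le\cdots$ the numbers that remain.

  \emph{Recognizing the modified blocks.}
  For $\nu\in[\kappa]$, let $z_\nu$ be the least minimizer of
  \[
    \Gamma_\nu(v):=\sum_{k=1}^v\bigl(y'_k-h(k+(\nu-1)b+d+1)\bigr),\qquad0\le v\le|S'|.
  \]
  It is a function of $S'$ alone.
  Write $j:=j_\nu$.
  The terms of ranks $u_{j-1}$ and $u_j$ are still present,
  and their new ranks are $u':=u_{j-1}-(\nu-1)b$ and $u'':=u_j-\nu b$.
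  As we have only removed terms from an increasing sequence,
  $y'_{u'-i}\le y_{u_{j-1}-i}$ and $y'_{u''+i}\ge y_{u_j+i}$ for all $i\ge0$ for which the left-hand sides exist.
  Therefore, stability gives
  \begin{align*}
    \Gamma_\nu(u')-\Gamma_\nu(v)&\le\sum_{i=0}^{u'-v-1}\bigl(y_{u_{j-1}-i}-h(u_{j-1}-i+d+1)\bigr)<0&&\text{for }v<u',\\
    \Gamma_\nu(v)-\Gamma_\nu(u'')&\ge\sum_{i=1}^{v-u''}\bigl(y_{u_j+i}-h(u_j+i-d-1)\bigr)>0&&\text{for }v>u''.
  \end{align*}
  Hence $u'\le z_\nu\le u''$,
  and the $z_\nu$th element of $S'$ is in a block $\zeta\in[\beta_{j-1},\beta_j]$.

  Let $2^s$ be the highest power of $2$ dividing $\gamma_j$.
  The numbers $\gamma_j\pm2^s$ are divisible by $2^{s+1}$ and so lie outside $(\beta_{j-1},\beta_j)$.
  Thus $|\gamma_j-\zeta|\le2^s$.
  Given $\zeta$, this leaves at most three values of $\gamma_j$ for each $s$, and at most $M$ in all.
  We conclude that each $S'$ is compatible with at most $M^\kappa$ tuples $(\gamma_{j_1},\dots,\gamma_{j_\kappa})$.

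  \emph{Double counting.}
  We have
  \begin{equation}\label{eq:double}
    \binom Q\kappa\P(\text{bad})=\sum_{S'}\ \sum_{S\text{ bad}}\ \sum_J\P(S)\,\pi_{S,J}(S').
  \end{equation}
  Fix $S'$ and a compatible tuple of blocks; together with $S$, the tuple determines $J$.
  Suppose one of these blocks has $w+b$ discarded positions under $S'$, and so $w$ under $S$.
  There are $\binom{w+b}b$ ways of restoring it.
  It contributes the factor $((1-\delta)/\delta)^b$ to $\P(S)/\P(S')$
  and the factor $1/\binom{W-w}b$ to $\pi_{S,J}(S')$.
  Since $S$ is typical, $w+b\le(1+2/b)\delta W$,
  and since $\delta\le1/2$, this implies $W-w-b\ge(1-2/b)(1-\delta)W$.
  The product of the three factors is therefore
  \[
    \prod_{i=1}^b\frac{(1-\delta)(w+i)}{\delta(W-w-i+1)}
    \le\left(\frac{1+2/b}{1-2/b}\right)^b\le81.
  \]
  So the right-hand side of \eqref{eq:double} is at most $\sum_{S'}(81M)^\kappa\P(S')\le(81M)^\kappa$.
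  It remains to use $\binom Q\kappa\ge(Q/\kappa)^\kappa=(162M)^\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Interleave Algorithm~\ref{alg:main} with \cite[Algorithm~1]{V1},
  which finds the frontier in time $O(K^2)$ and memory $O(K)$,
  and stop when either finishes.
  With Proposition~\ref{prop:correct}, this proves the first statement.
  It also proves \eqref{eq:time} when $g>N$ or $\ln(1/\amin)>K$, and we exclude these cases.
  Then every $\lambda$ used in a step has the form
  \begin{equation}\label{eq:grid}
    \frac1{K'}\left(1+\frac1{4K'}\right)^j,\qquad K'\in[N],\quad j\in\{0,\dots,16N^2\}.
  \end{equation}

  Fix such a $\lambda$, integers $t\in\{0,\dots,N-1\}$ and $d\in[N]$, and a round of the protocol; set $p:=(t,\lambda)$.
  Reveal the fates of the announced numbers one by one, from left to right.
  Stop at the first moment of this round, possibly its start, when the list has length $k_0\ge t+d$.
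  (If there is no such moment, the round appends no $e_u$ with $u\ge t+d$ and can be ignored.)
  Given the history up to this moment, $k_0$, the function $h_p$, and the rest of the announcement are fixed,
  and that rest is thinned independently.

  If $u\in C(p,d)$, $u>k_0$, and $e_u$ is appended in this round,
  then $u-k_0$ is stable for the thinned rest and the function $h(k):=h_p(k+k_0)$.
  Indeed, the inequalities required are among \eqref{eq:L} and \eqref{eq:R}.
  So Lemma~\ref{lem:count} applies to these candidates.
  The only other candidates are the points $k_0$, at most one for each round, and $t,\dots,t+d-1$.

  The number of choices of $\lambda$ in \eqref{eq:grid}, $t$, $d$, and the round is $N^{O(1)}$.
  Apply Lemma~\ref{lem:count} with $c$ increased by an absolute constant, and take the union bound.
  With probability at least $1-N^{-c}$, each of the sets $C(p,d)$ in question is covered
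  by $O(g\log^2N)$ intervals of length $O(\delta^{-1}d^2\log N)$.
  This event does not depend on $\amin$.
  On it, Lemma~\ref{lem:refine} shows that at all times
  \[
    |\LLL_\ell|=O\bigl(g\delta^{-1}2^\ell\log^3N\bigr),\qquad\ell=0,\dots,L
  \]
  (for $\ell=L$ we have simply $|\LLL_L|\le7$).

  Set $T:=K\log(2K/\amin)$.
  The list $\LLL_\ell$ is built $O(T/2^\ell)$ times,
  each time at cost $O(g\delta^{-1}2^\ell\log^4N)$.
  Summing over the $O(\log N)$ values of $\ell$ gives \eqref{eq:time}.
  Line~\ref{ln:rho} takes time $O(g\delta^{-1}\log^4N)$ per step,
  and line~\ref{ln:init} takes time $O(K\log^2K)$;
  both are within this bound.
\end{proof}

\begin{remark}
  The paper \cite{V2} argues for measuring the false discovery proportion against evidence on a logarithmic scale.
  Our proof also covers levels defined with $\chi^{-1}(e_I)$ in place of $e_I$,
  such as $\log_2(1+e_I)$.
  Here $\chi$ is a convex, strictly increasing, continuously differentiable function on $[0,\infty)$ with $\chi(0)=0$,
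  and $\chi$ and $\chi^{-1}$ are assumed computable in unit time.
  Replace $\rho_{t,u}$ by $\chi^{-1}((u-t)\rho_{t,u})/(u-t)$ and, writing $m:=y-t$, set
  \begin{align*}
    H_p(y)&:=m\chi(\lambda m)+\sum_{j\le t}\bigl(\chi(\lambda m)-e_j\bigr)^+,\\
    \psi_p(y)&:=\chi(\lambda m)+\lambda\chi'(\lambda m)\bigl(m+n_t(\chi(\lambda m))\bigr).
  \end{align*}
  Then \eqref{eq:opt} holds for the same reason as before,
  and, by convexity, \eqref{eq:sandwich} holds with $2\lambda D\chi'(\lambda(y'-t))$ in place of $2\lambda D$.
  The rest of the analysis of Algorithm~\ref{alg:main} is unchanged.
\end{remark}

\section{Conclusion}

In the models of Corollary~\ref{cor:models}, with $1/\delta$, $\Lambda$, and $\log(1/\amin)$ at most polylogarithmic,
the closed eBH procedure can be run exactly, at all levels above $\amin$ at once,
in time that is with high probability within a polylogarithmic factor of the time needed to read the data.
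The same holds for choosing a rejection set and its level post hoc by a utility function.
If the model is wrong, the researcher loses only time, and at most quadratic time.

We have not tried to minimize the power of the logarithm,
and we make no claims about the values of $K$ at which Algorithm~\ref{alg:main} becomes preferable in practice.
The worst-case exponent is not determined here.
Theorem~\ref{thm:hard} shows that bringing it close to $1$
would require a major advance on min-plus convolution.

\appendix

\section{A reduction from min-plus convolution}
\label{app:hard}

This appendix proves Theorem~\ref{thm:hard}.
We split the convolution into small problems and give each of them three short windows of indices,
one for each of $i$, $t$, and $u$ in \eqref{eq:rho}.

\paragraph{Small problems.}
Set $w:=\lceil\sqrt n\rceil$, and extend $a$ and $b$ by the value $3n$ outside their index ranges.
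In $\min_i(a_i+b_{k-i})$, write $k=k_0+x$ and $i=i_0-y$,
where $k_0$ and $i_0$ are multiples of $w$ and $x,y\in\{0,\dots,w\}$.
This reduces the convolution, in time $O(n^{3/2})$, to $J=O(n)$ problems of the following form:
given $A_0,\dots,A_w$ and $B_0,\dots,B_{2w}$ in $\{0,\dots,3n\}$, find
\[
  \mu_x:=\min_{0\le y\le w}(A_y+B_{x+y}),\qquad x=0,\dots,w.
\]

\paragraph{The e-values.}
We choose a large integer constant $C$ and then a much larger constant $C'$.
The constants implicit in the estimates below do not depend on $C$, $C'$, or $n$.
Set $\eta:=C/C'$, $\epsilon:=1/(60n)$, and $U:=\lceil C'n^{3/2}\rceil$, so that
\[
  w^2/U=O(1/C'),\qquad w/U+w^4/U^2=O(1/(C'n)).
\]
Label the small problems by the integers $m=U+Cwj$, $j=0,\dots,J-1$,
and set $\kappa_m:=(m/U)^3$; then $1\le\kappa_m\le1+O(\eta)$.
Define
\[
  \sigma_1(i):=\frac{3(i/3)^5}{5U^3},\quad
  \sigma_2(t):=3U^2+\frac{18(t/6)^5}{5U^3},\quad
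  \sigma_3(u):=3U^2+\frac{7(u/7)^5}{U^3}.
\]
For the problem $(A,B)$ with label $m$, and for $x,y\in\{0,\dots,w\}$ and $z\in\{0,\dots,2w\}$, prescribe
\begin{align*}
  s_{3m+y}&:=\sigma_1(3m)+\kappa_m\left(my+\frac{y^2}2-\frac{2y^3}{3m}+\epsilon A_y\right),\\
  s_{6m+2x}&:=\sigma_2(6m)+\kappa_m\left(6mx+\frac{13x^2}6+\frac{23x^3}{6m}\right),\\
  s_{7m+z}&:=\sigma_3(7m)+\kappa_m\left(5mz+\frac{3z^2}2+\frac{2z^3}{3m}+\epsilon B_z\right).
\end{align*}
Also set $s_0:=0$.
Call the indices with prescribed values \emph{nodes}, and let $K$ be the largest of them.
Interpolate $s$ linearly between the nodes, and set $e_k:=s_k-s_{k-1}$.
These are rational numbers of $O(\log n)$ bits, and $K\le8U$.

For fixed $m$, the nodes in each line of the display form a \emph{window}.
As $m$ varies, the three lines give three \emph{zones}, lying within $O(\eta U)$ of $3U$, $6U$, and $7U$.
Since $\sigma_1'(3m)=\kappa_mm$, $\sigma_2'(6m)=3\kappa_mm$, and $\sigma_3'(7m)=5\kappa_mm$,
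at each node of zone $\nu$ we have $s=\sigma_\nu+O(w^2)$.

\paragraph{The e-values are increasing.}
Inside a window, the second differences of $s$ over the nodes are positive,
because $\epsilon A_y,\epsilon B_z\in[0,1/20]$ and the cubic terms contribute $O(w/U)$.
The slopes of $s$ inside a window differ by $O(w)$ from the values of $\sigma_\nu'$ at its ends.

The gap between neighbouring windows of one zone has length at least $Cw$, and $\sigma_\nu''\ge1$ there.
So the slope of the chord of $\sigma_\nu$ over the gap exceeds $\sigma_\nu'$ at the left end of the gap by at least $Cw/2$,
and it falls short of $\sigma_\nu'$ at the right end by at least $Cw/2$.
The slope of $s$ over the gap differs from that of the chord by $O(w)$.
Hence, for large $C$, the function $s$ is convex in each zone.

Finally, consider the initial segment, the first zone, the gap after it, the second zone, the gap after it, and the third zone.
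Up to $O(\eta)$, the values of $e_k/U$ on them are $1/5$, $1$, $2$, $3$, $17/5$, and $5$, respectively.
Thus $0<e_1\le\dots\le e_K$.

\paragraph{Locating the minimum.}
Fix $t=6m+2x$, and write $S:=s_i+s_u-s_t$ and $P:=(u-t)(u-t+i)$, so that $\rho_t=\min_{i,u}S/P$.
Between neighbouring nodes, $S-\rho_tP$ is linear in $i$ and concave in $u$.
Therefore, the minimum is attained at a pair in which $i$ is a node and $u$ is a node or $t+1$.

If $u=t+1$ or $u$ is in the second zone, then $S/P\ge e_1/(u-t)>2$ for small $\eta$.
If $u$ is in the third zone, then, up to $O(\eta)$, the ratio $S/P$ is
$17/5$ for $i=0$, is $1$ for $i$ in the first zone, and is $10/7$ for $i$ in the second zone.
So we need only consider nodes $i$ in the first zone and $u$ in the third.
For them $3U^2\le P\le5U^2$.
Set
\[
  \lambda:=\kappa_m\left(1+\frac xm+\frac{5x^2}{6m^2}\right),\qquad\Phi:=S-\lambda P,
\]
so that $\rho_t=\lambda+\min_{i,u}\Phi/P$.

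Since $\lambda=(t/(6U))^3+O(w^2/U^2)$, we have
$\Phi=U^2f\bigl(\frac t{6U},\frac i{3U},\frac u{7U}\bigr)+O(w^2)$, where
\[
  f(X,Y,Z):=\tfrac35Y^5+7Z^5-\tfrac{18}5X^5-X^3(7Z-6X)(7Z-6X+3Y).
\]
The function $f$ and its partial derivatives in $Y$ and $Z$ vanish when $X=Y=Z$.
Its Hessian in $(Y,Z)$ at $(1,1,1)$ is
$\left(\begin{smallmatrix}12&-21\\-21&42\end{smallmatrix}\right)$,
which is positive definite.
Hence $f\ge c_0((Y-X)^2+(Z-X)^2)$ in a fixed neighbourhood of $(1,1,1)$, for an absolute constant $c_0>0$.
If $i$ or $u$ belongs to a window whose label is not $m$, we obtain
$\Phi\ge c_0(C-1)^2w^2-O(w^2)\ge1$ for large $C$.

\paragraph{Reading off the answer.}
There remain the pairs $i=3m+y$, $u=7m+z$.
Set $v:=z-2x$ and $\Delta:=z-x-y$.
Then $P=4m^2+m(5v+y)+v(v+y)$, and multiplying out gives
\begin{multline*}
  \frac{\lambda P}{\kappa_m}
  =4m^2+m(5z+y-6x)+\left(\frac{3z^2}2+\frac{y^2}2-\frac{13x^2}6-\frac{\Delta^2}2\right)\\
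  +\frac1m\left(\frac56x^2(5v+y)+xv(v+y)\right)+O\left(\frac{w^4}{U^2}\right).
\end{multline*}
When $\Delta=0$, the cubic polynomial multiplying $1/m$ equals
\[
  2x^2y+2xy^2-\tfrac{19}6x^3=\tfrac23z^3-\tfrac23y^3-\tfrac{23}6x^3.
\]
In general, it differs from the right-hand side by $O(|\Delta|w^2)$.
As $\sigma_1(3m)+\sigma_3(7m)-\sigma_2(6m)=4\kappa_mm^2$, subtraction yields
\[
  \frac\Phi{\kappa_m}=\frac{\Delta^2}2+\epsilon(A_y+B_z)+O\left(\frac{|\Delta|w^2}U+\frac{w^4}{U^2}\right).
\]
For large $C'$, we have $\Phi\ge0.4$ if the integer $\Delta$ is nonzero, and $|\Phi|\le0.15$ if $\Delta=0$.
In view of $3U^2\le P\le5U^2$, the minimum of $\Phi/P$ is attained in the windows with label $m$ and at $\Delta=0$.
There $P=4m^2(1+O(w/U))$, and so
\[
  \frac{4m^2(\rho_t-\lambda)}{\kappa_m\epsilon}=\mu_x+O(1/C').
\]
For large $C'$, rounding the left-hand side gives $\mu_x$.
Finally, $r:=K-t$ satisfies $r\rho_t=U(1+O(\eta))\ge1$,
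and so $\rho_t=1/(r\alpha^*_r)$ can be read off the frontier by \eqref{eq:level}.
This proves Theorem~\ref{thm:hard}.
\qed

\end{document}
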